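# The Maratos Effect Is Almost Surely Finite: Unit Steps and Quadratic Convergence of the Unmodified Line Search SQP Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical line search sequential quadratic programming method for equality constrained optimization, with exact Hessians, the $\ell_1$ merit function and monotone Armijo backtracking. Because of the Maratos effect, this method is usually modified before fast local convergence is proved. We show that almost surely no modification is needed. Take any real analytic problem, and add almost any cubic polynomial to the objective and almost any quadratic polynomials to the constraints. Then, for almost every starting point, a run that approaches a local minimizer rejects the unit step only finitely often and converges Q-quadratically. This holds for every backtracking factor. The conclusion fails if backtracking is replaced by Powell's quadratic interpolation. With one curved constraint and a small merit parameter, that rule rejects every unit step and converges only linearly from an open set of starting points.

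## 1 Introduction

This paper concerns the classical line search sequential quadratic programming (SQP) method for the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $1\le m<n$.

Without constraints, Newton's method with backtracking has two phases: finitely many damped steps are followed by unit steps and quadratic convergence. With constraints, the $\ell_1$ merit function can reject the unit step arbitrarily close to a nondegenerate solution. This is the Maratos effect [13]. We prove that the classical method nevertheless has the two-phase property for almost every problem and almost every starting point.

### 1.1 Background and Related Work

The $\ell_1$ line search globalization of SQP is due to Han [11] and Powell [17]. Maratos [13] found that it can reject unit steps, and gave a curvature condition that excludes this. Without such a condition, proofs of eventual unit steps change the algorithm. They use second-order corrections [10, 14], nonmonotone acceptance [3, 16], smooth merit functions [18], or a filter based on the Lagrangian [20]. Corrections remain in use in recent work [4].

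Our starting point is the paper of Berahas, Bollapragada and Shi [1]. They single out the two-phase property as the gap in the theory of classical SQP, and they obtain it by adding curvature terms to the sufficient decrease condition. Yet in their experiment on Maratos's own example, the unmodified method also accepts the unit step after several short steps.

The standard examples [12, 13, 15] exhibit *points* at which the unit step is rejected. They do not decide whether a *run* keeps returning to such points. Yuan [21] constructed a linearly convergent run, but for a trust region method. We know of no earlier proof of eventual unit steps for the unmodified line search method on a full-measure class of problems.

Generic nondegeneracy of solutions is classical [19]. It does not settle the question, because rejections occur near nondegenerate solutions of an open set of problems. We need volume estimates for the iterated SQP map. The idea of comparing the loss of volume under iteration with the degree of the map comes from complex dynamics; see Fornæss and Sibony [9], Favre and Jonsson [8], and Dinh and Sibony [5]. Their theorems concern holomorphic maps and do not apply here, since the line search makes the iteration discontinuous.

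### 1.2 Summary of Contributions

- We prove the two-phase property of the unmodified method for almost every problem and starting point (Theorem 5.4 and Corollary 5.5). There is no restriction on the backtracking factor or on the size of the constraint curvature.
- We identify the reason. Almost surely, the constraint violation is as large as the whole primal-dual error, up to a $1+o(1)$ in the exponent. A rejection requires it to be at most of the order of the squared error.
- Among the starting points within distance $r$ of a solution, the fraction that *ever* sees a rejection is $O(r^{\gamma})$ for every $\gamma<m$.
- With quadratic interpolation in place of backtracking, the Maratos effect can be permanent, and small perturbations of the problem or the starting point do not remove it (Theorem 6.1).

### 1.3 Paper Organization

Section 2 states the method and Section 3 the assumptions. Section 4 analyzes the line search near a solution. Section 5 proves the main theorem, and Section 6 treats interpolation. Section 7 lists what remains open. The genericity argument is in Appendix A.

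### 1.4 Notation

Let $N=n+m$ and $w=(x,y)\in\mathbb R^N$. Other vectors in $\mathbb R^N$ are split as $u=(u_x,u_y)$. Put $g=\nabla f$, $J=\nabla c^T$, $\mathcal L=f+y^Tc$, $W=\nabla^2_{xx}\mathcal L$, and
$$F=\nabla\mathcal L=\begin{bmatrix}g+J^Ty\\ c\end{bmatrix},\qquad M=F'=\begin{bmatrix}W&J^T\\ J&0\end{bmatrix},\qquad \Pi=\begin{bmatrix}I&0\\0&0\end{bmatrix}.$$
The derivative of $M$ at $w$ in the direction $u$ is $M'(w)[u]$. A subscript $k$ denotes evaluation at the $k$th iterate. Unmarked norms are 2-norms. "Null" and "almost every" refer to Lebesgue measure. The letter $C$ denotes positive constants that may change from line to line.

## 2 The Classical Line Search SQP Method

We use the framework of [15, Algorithm 18.3] with the merit parameter rule of [1, 2]. The direction $p_k=(d_k,\delta_k)$ solves
$$(M_k+\lambda_k\Pi)\,p_k=-F_k. \tag{2.1}$$
The shift $\lambda_k$ is taken from a fixed countable unbounded set $\Lambda\subset[0,\infty)$ that contains $0$. The merit function and its model reduction are
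$$\phi(x,\tau)=\tau f(x)+\|c(x)\|_1,\qquad \Delta l_k=-\tau_kg_k^Td_k+\|c_k\|_1.$$

Let $\chi_k=g_k^Td_k+\max\{d_k^T(W_k+\lambda_kI)d_k,0\}$. Set $\tau_k^{trial}=(1-\sigma)\|c_k\|_1/\chi_k$ if $\chi_k>0$, and $\tau_k^{trial}=\infty$ otherwise. Then
$$\tau_k=\begin{cases}\tau_{k-1}&\text{if }\tau_{k-1}\le\tau_k^{trial},\\ (1-\epsilon_\tau)\tau_k^{trial}&\text{otherwise.}\end{cases} \tag{2.2}$$
A trial step size $t$ is *accepted* if
$$\phi(x_k+td_k,\tau_k)\le\phi(x_k,\tau_k)-\eta t\,\Delta l_k, \tag{2.3}$$
and *rejected* otherwise.

> **Algorithm 1 (Classical line search SQP).**
> Require $w_0\in\mathbb R^N$; $\tau_{-1}>0$; $\eta\in(0,\frac12)$; $\nu,\sigma,\epsilon_\tau\in(0,1)$. For $k=0,1,\dots$:
> 1. Stop if $J_k$ is rank deficient. Otherwise choose $\lambda_k\in\Lambda$ so that $W_k+\lambda_kI$ is positive definite on $\operatorname{Null}(J_k)$, taking $\lambda_k=0$ whenever possible.
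> 2. Compute $p_k$ by (2.1) and $\tau_k$ by (2.2).
> 3. Let $\alpha_k$ be the first accepted value among $1,\nu,\nu^2,\dots$.
> 4. Set $w_{k+1}=w_k+\alpha_kp_k$.

A step with $\alpha_k<1$ is called *damped*. Write $y_k^+=y_k+\delta_k$. From (2.1),
$$g_k^Td_k+d_k^T(W_k+\lambda_kI)d_k=c_k^Ty_k^+. \tag{2.4}$$
Since $\tau_k\chi_k\le(1-\sigma)\|c_k\|_1$, it follows that
$$\tau_kc_k^Ty_k^+\le(1-\sigma)\|c_k\|_1, \tag{2.5}$$
$$\Delta l_k\ge\tau_k\max\{d_k^T(W_k+\lambda_kI)d_k,0\}+\sigma\|c_k\|_1. \tag{2.6}$$
The directional derivative of $\phi$ along $d_k$ is $-\Delta l_k$, which is negative unless $d_k=0$. Hence the line search terminates.

## 3 General Assumptions and Preliminaries

**Assumption 3.1.** The functions $f$ and $c$ are $C^3$, and their restrictions to each closed ball are definable in an o-minimal structure on the real field.

Real analytic functions and semialgebraic $C^3$ functions satisfy this assumption, and adding polynomials preserves it. We use definability only once, through the following fact: the number of connected components of the fibers of a definable map is bounded [6].

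Where $M$ is nonsingular, define the Newton direction and the Newton maps
$$p(w)=(d,\delta)=-M(w)^{-1}F(w),\qquad \mathcal N_\alpha(w)=w+\alpha p(w),\qquad \mathcal N=\mathcal N_1.$$
The loss of volume in a Newton step will be measured by
$$D(w,u)=\frac{|\det M'(w)[u]|}{\|u_x\|^N},\qquad D(w)=D(w,p(w)),$$
with $D(w,u)=0$ if $u_x=0$. Rescaling $u$ does not change $D(w,u)$.

**Definition 3.2.** Problem (1.1) is *typical* if the following hold.

- **(T1)** $M$ is nonsingular at every zero of $F$.
- **(T2)** For all $\alpha\in\{1,\nu,\nu^2,\dots\}$ and $\lambda\in\Lambda$, the map $w\mapsto w-\alpha(M+\lambda\Pi)^{-1}F$ has nonzero Jacobian determinant almost everywhere on its domain.
- **(T3)** Every zero $w^*$ of $F$ has a neighborhood $V$ such that, for all $s\in(0,1)$ and $\epsilon>0$,
$$\int_V\big(D(w)^{-s}+D(\mathcal N(w))^{-s}\big)\,\|w-w^*\|^{\epsilon-N}\,dw<\infty.$$

**Lemma 3.3.** Let $f$ and $c$ be $C^3$. Add a polynomial of degree at most three to $f$ and a polynomial of degree at most two to each $c_i$. For almost every choice of the coefficients, the resulting problem is typical.

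*Proof.* See Appendix A. ∎

By (T2) and the inverse function theorem, preimages of null sets under the maps in (T2) are null. These maps have countably many finite compositions. For a typical problem we therefore have:

> **(N)** The starting points whose runs meet a given null set form a null set.

A zero $w^*$ of $F$ is a *regular minimizer* if $J(x^*)$ has full row rank and $W(w^*)$ is positive definite on its null space. The next lemma collects standard estimates.

**Lemma 3.4.** Let $f,c$ be $C^3$ and let $w^*$ be a regular minimizer. There are $\kappa,\zeta,\rho,\tau_*>0$ such that, with
$$e(w)=\kappa\|w-w^*\|,\qquad U_r=\{w:e(w)<r\},$$
the following hold on $U_r$ for small $r\le\frac12$.

- (a) $e(\mathcal N(w))\le e(w)^2$ and $e(\mathcal N(w))\le C\|d\|\,e(w)$.
- (b) $d=-(x-x^*)+O(e\|d\|)$ and $\mathcal N'=-M^{-1}M'[p]=O(e)$.
- (c) $e(\mathcal N_\alpha(w))\le(1-\alpha/2)\,e(w)$ for $\alpha\in[0,1]$.
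- (d) Algorithm 1 takes $\lambda=0$. Moreover, $d^TWd\ge\zeta\|d\|^2-\rho\|c\|^2$ and $\tau^{trial}\ge\tau_*$.

*Proof.* We have $F(w+p)=\int_0^1(1-t)M'(w+tp)[p]\,p\,dt$. This is $O(\|d\|\|p\|)$ because $\mathcal L$ is affine in $y$. Near $w^*$, the quantities $\|F\|$, $\|p\|$ and $\|w-w^*\|$ are comparable. This proves (a) for large $\kappa$.

The first part of (b) follows from (a). For the second, differentiate $Mp=-F$ and use $M'[v]p=M'[p]v$. Part (c) follows from (a), since $\mathcal N_\alpha(w)=(1-\alpha)w+\alpha\mathcal N(w)$.

Finally, $W+\rho J^TJ\succeq\zeta I$ near $w^*$ for suitable $\rho$ and $\zeta$, and $Jd=-c$. By (2.4), $\chi=c^Ty^++\max\{-d^TWd,0\}\le C\|c\|_1$. This proves (d). ∎

In particular, a run that enters $U_r$ stays there. Also, $d=0$ in $U_r$ exactly when $x=x^*$.

## 4 Preliminary Local Analysis of the Line Search

Fix a regular minimizer $w^*$ and a number $R\ge1$. Constants may depend on these, on the problem and on the algorithmic parameters, but not on $r$.

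For $w\in U_r$ with $x\ne x^*$ and for $\tau\in(0,R]$, define
$$z=\frac{c(x)}{\|d\|^2},\qquad q=\Big(\frac{d^T\nabla^2c_i(x^*)d}{2\|d\|^2}\Big)_{i=1}^m,\qquad h=\frac{\tau\,d^TWd}{\|d\|^2},\qquad P(v)=\|v\|_1-\tau v^Ty^+.$$
The vector $q$ is bounded. The function $P$ is convex, positively homogeneous and $C$-Lipschitz.

**Lemma 4.1.** We have $\Delta l=\|d\|^2(h+P(z))$. For $t\in[0,1]$,
$$c(x+td)=\|d\|^2\big((1-t)z+t^2q+O(et^2)\big), \tag{4.1}$$
$$\frac{\phi(x+td,\tau)-\phi(x,\tau)}{\|d\|^2}=P\big((1-t)z+t^2q\big)-P(z)-\big(t-\tfrac{t^2}2\big)h+O(et^2). \tag{4.2}$$
If $z$ is bounded and $\alpha$ is bounded away from $1$, then the values of $q$ and $z$ at $\mathcal N_\alpha(w)$ are
$$q'=q+O(e),\qquad z'=\frac{(1-\alpha)z+\alpha^2q}{(1-\alpha)^2}+O(e). \tag{4.3}$$

*Proof.* The formula for $\Delta l$ follows from (2.4). Equation (4.1) is Taylor's theorem with $Jd=-c$.

For (4.2), write $\phi(\cdot,\tau)=\tau\mathcal L(\cdot,y^+)+P(c(\cdot))$. The function $\mathcal L(\cdot,y^+)$ has gradient $-Wd$ at $x$ and Hessian $W+O(e)$ along the step.

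By Lemma 3.4(b), applied at both points, the primal direction at $\mathcal N_\alpha(w)$ is $(1-\alpha)d+O(e\|d\|)$. Together with (4.1), this gives (4.3). ∎

The merit parameter depends on the history of the run. We remove this dependence by allowing it to be chosen freely. An *orbit in $U_r$* is a finite or infinite sequence $w_{k+1}=\mathcal N_{\alpha_k}(w_k)$ in $U_r\setminus\{x=x^*\}$, where $\alpha_k$ is the backtracking step size for *some* $\tau_k\in[1/R,R]$ that satisfies (2.5).

**Lemma 4.2.** There is $\kappa_1\ge1$ such that the following hold along every orbit in $U_r$, for small $r$.

(a) If a step size $t\in(0,1]$ is rejected, then $t\ge1/\kappa_1$, $\|q\|\ge1/\kappa_1$, $\|z\|\le\kappa_1$, and
$$P\big((1-t)z+t^2q\big)-(1-\eta t)P(z)\ge1/\kappa_1. \tag{4.4}$$

(b) If $\alpha_k<1$ and $\alpha_{k+1}=1$, then $\alpha_{k+2}=1$.

*Proof.* (a) Lemma 3.4(d) gives $h\ge\zeta/R-Ce\|z\|$. Put $2\kappa_0=(\frac12-\eta)\zeta/R$. By Lemma 4.1, rejection implies that the left side of (4.4) is at least
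$$t\big(1-\eta-\tfrac t2\big)h-Cet^2\ \ge\ t\big(2\kappa_0-Ce(1+\|z\|)\big). \tag{4.5}$$
By (2.5), $P(z)\ge\sigma\|z\|$. Since $P$ is sublinear, the same left side is at most
$$t^2P(q)-(1-\eta)tP(z)\le Ct^2\|q\|-\tfrac12t\sigma\|z\|.$$
For small $r$ we obtain $Ct\|q\|\ge\kappa_0+\sigma\|z\|/4$. This gives the first three bounds. The right side of (4.5) is then at least $t\kappa_0$ for small $r$, and (4.4) follows after enlarging $\kappa_1$.

(b) By (a) and (4.3), $\|q_{k+1}\|\ge1/(2\kappa_1)$. By (4.1) with $t=1$, $\|c_{k+2}\|\ge\|d_{k+1}\|^2/(3\kappa_1)$. Lemma 3.4(a) gives $\|d_{k+2}\|\le Cr\|d_{k+1}\|$. Thus $\|z_{k+2}\|>\kappa_1$ for small $r$, and (a) excludes a rejection. ∎

Damped step sizes therefore lie in a finite set $\mathcal A=\{\nu,\nu^2,\dots,\alpha_{\min}\}$, and infinite orbits converge to $w^*$. Damped steps start only in the *Maratos region*
$$\mathcal Z=\{w\in U_r:\|c(x)\|\le\kappa_2\,e(w)^2\},$$
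where $\kappa_2$ is a constant.

Next we show that few long sequences of damped steps can occur. For a word $a=(\alpha_0,\dots,\alpha_{\ell-1})\in\mathcal A^\ell$, put $\pi(a)=\prod_j(1-\alpha_j)$. Let $\mathcal W_\ell(r)\subset\mathcal A^\ell$ be the set of words that occur as consecutive step sizes of an orbit in $U_r$.

**Lemma 4.3.** There is $\vartheta<1$ such that, for small $r$ and all $\ell\ge1$,
$$\sum_{a\in\mathcal W_\ell(r)}\pi(a)\le C\vartheta^\ell.$$

*Proof.* The finite sets $\mathcal W_\ell(r)$ shrink as $r\downarrow0$. For each $\ell$ they are therefore eventually equal to a set $\mathcal W_\ell^0$.

*Step 1: a scalar recursion.* Let $a\in\mathcal W^0_\ell$. Take orbits that realize $a$ with $r\to0$, and pass to a subsequential limit of the quantities $q,z,P$. We obtain one vector $q$ with $\|q\|\ge1/\kappa_1$. For $j<\ell$ we obtain vectors $z_j$ with $\|z_j\|\le\kappa_1$, and sublinear $C$-Lipschitz functions $P_j$ with $P_j(z_j)\ge0$. These satisfy (4.3) without error terms. They also satisfy (4.4) at the last rejected trial value $t_j=\alpha_j/\nu$.

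Write $z_j=-\xi_jq+v_j$ with $v_j\perp q$. Put $\beta(t)=t^2/(1-t)$ and $\beta(1)=\infty$. Then $|\xi_j|\le\kappa_1^2$ and
$$\xi_{j+1}=\frac{\xi_j-\beta(\alpha_j)}{1-\alpha_j},\qquad v_{j+1}=\frac{v_j}{1-\alpha_j}.$$
We claim that there is $\ell_0$, independent of $\ell$ and $a$, such that
$$\beta(\alpha_j)<\xi_j<\beta(\alpha_j/\nu)\qquad\text{for all }j\le\ell-\ell_0. \tag{4.6}$$

If the left inequality fails, then $\xi_{j+1}\le0$. From then on the sequence decreases by at least $\alpha_{\min}^2$ per step. For large $\ell_0$ this contradicts $|\xi_{\ell-1}|\le\kappa_1^2$.

If the right inequality fails, then $\varrho=1-t_j-t_j^2/\xi_j$ lies in $[0,1-t_j]$, and
$$(1-t_j)z_j+t_j^2q=\varrho z_j+(1-t_j-\varrho)v_j.$$
Since $\varrho\le1-\eta t_j$ and $P_j(z_j)\ge0$, the left side of (4.4) is at most $C\|v_j\|\le C\kappa_1(1-\alpha_{\min})^{\ell_0-1}$. For large $\ell_0$ this contradicts (4.4). Thus (4.6) holds.

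*Step 2: counting.* We argue as in the proof of Kraft's inequality. The intervals $I_\alpha=(\beta(\alpha),\beta(\alpha/\nu))$, $\alpha\in\mathcal A$, and $I_0=(0,\beta(\alpha_{\min}))$ are pairwise disjoint. Define $\Phi(\xi)=(\xi-\beta(\alpha))/(1-\alpha)$ on $I_\alpha$.

For $j\ge1$, let $\mathcal G_j$ consist of the words $a\in\mathcal A^j$ for which some $\xi\le\kappa_1^2$ satisfies
$$\Phi^i(\xi)\in I_{\alpha_i}\quad(0\le i<j),\qquad \Phi^j(\xi)\ge\beta(\alpha_{\min}).$$
By (4.6), the first $\ell-\ell_0$ letters of a word in $\mathcal W_\ell^0$ form a word in $\mathcal G_{\ell-\ell_0}$.

Given $a\in\mathcal G_j$, apply the increasing maps $t\mapsto\beta(\alpha_i)+(1-\alpha_i)t$ to $I_0$, in the order $i=j-1,\dots,0$. By induction, the interval obtained at stage $i$ lies in $(\beta(\alpha_i),\Phi^i(\xi))\subset I_{\alpha_i}$. The final interval $I(a)$ lies in $(0,\kappa_1^2)$ and has length $\pi(a)\beta(\alpha_{\min})$.

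Under $\Phi$, the points of $I(a)$ visit $I_{\alpha_0},\dots,I_{\alpha_{j-1}}$ and then $I_0$. So distinct words, even of different lengths, have disjoint intervals. Hence $\sum_j\sum_{a\in\mathcal G_j}\pi(a)<\infty$, and
$$\sum_{a\in\mathcal W^0_\ell}\pi(a)\le|\mathcal A|^{\ell_0}\sum_{a\in\mathcal G_{\ell-\ell_0}}\pi(a)\longrightarrow0.$$

*Step 3: conclusion.* Choose $\ell_1$ for which the left side is at most $\frac12$. Then choose $r$ so small that $\mathcal W_{\ell_1}(r)=\mathcal W^0_{\ell_1}$. Every block of $\ell_1$ consecutive letters of a word in $\mathcal W_\ell(r)$ belongs to $\mathcal W_{\ell_1}(r)$. Cutting words into such blocks proves the lemma with $\vartheta=2^{-1/\ell_1}$. ∎

## 5 Convergence Analysis of the Classical Line Search SQP Method

Throughout this section the problem is typical and satisfies Assumption 3.1. We keep $w^*$ and $R$ fixed until Theorem 5.4.

We work with the scale-invariant measure $d\mu=e(w)^{-N}dw$. For a Borel set $S\subset U_r$ and $\gamma\ge0$, put
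$$|S|_\gamma=\int_Se^{-\gamma}\,d\mu,$$
where $e^{-\gamma}$ means $e(w)^{-\gamma}$. A bound on $|S|_\gamma$ with large $\gamma$ says that $S$ is very thin near $w^*$. Clearly
$$|S|_{\gamma'}\le r^{\gamma-\gamma'}|S|_\gamma\qquad(0\le\gamma'\le\gamma). \tag{5.1}$$

Points of $\mathcal Z$ with $t/2\le e\le t$ satisfy $\|J(x^*)(x-x^*)\|\le Ct^2$, so they have $\mu$-measure $O(t^m)$. Summing over dyadic $t$ gives
$$|\mathcal Z|_\gamma=O(r^{m-\gamma})\qquad(0\le\gamma<m). \tag{5.2}$$

All preimages below are taken within $U_r$. For a composition $G$ of Newton maps, let
$$\mathcal J_G(w)=|\det G'(w)|\,\big(e(w)/e(G(w))\big)^N.$$
This is defined almost everywhere by (T2). Suppose every point has at most $n_0$ preimages at which $\det G'\ne0$. Then the area formula [7] gives
$$\int_{G^{-1}(S)}e(G(w))^{-\gamma}\,\mathcal J_G(w)\,d\mu(w)\le n_0|S|_\gamma. \tag{5.3}$$

The first lemma shows that pulling back by damped steps preserves thinness.

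**Lemma 5.1.** For $a\in\mathcal A^\ell$, let $\mathcal N_a=\mathcal N_{\alpha_{\ell-1}}\circ\dots\circ\mathcal N_{\alpha_0}$. For small $r$, and for all $\ell$, $a$, $S$ and $\gamma\ge0$,
$$|\mathcal N_a^{-1}(S)|_\gamma\le2\min\{1,2\pi(a)\}^\gamma\,|S|_\gamma.$$

*Proof.* For $\alpha\in\mathcal A$, Lemma 3.4 gives
$$\mathcal N_\alpha'=(1-\alpha)(I+O(e)),\qquad e\circ\mathcal N_\alpha=(1-\alpha)(1+O(e))\,e.$$
So $\mathcal N_\alpha$ is injective on the ball $U_r$. Along a composition, $e$ decreases geometrically, so the factors $1+O(e)$ multiply to $1+O(r)$. Hence $\mathcal J_{\mathcal N_a}\ge\frac12$ and $e\circ\mathcal N_a\le\min\{1,2\pi(a)\}\,e$. Apply (5.3) with $n_0=1$. ∎

The next lemma is the central estimate. Pulling back by one unit step almost preserves the exponent $\gamma$, and pulling back by two unit steps increases it.

**Lemma 5.2.** Fix $\gamma_{\min}>0$, $\iota_1\in(0,1)$ and $\iota_2\in(0,\frac43)$. For small $r$, all $\gamma\ge\gamma_{\min}$ and all $S\subset U_r$,
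$$|S|_\gamma\le1\quad\Longrightarrow\quad|\mathcal N^{-i}(S)|_{\iota_i\gamma}\le1\qquad(i=1,2).$$

*Proof.* Let $G=\mathcal N^i$. This map is definable on a fixed ball around $w^*$. A preimage at which $\det G'\ne0$ is isolated in its fiber. Thus (5.3) holds with some $n_0$ independent of $r$.

By Lemma 3.4(a) and (b), $\mathcal J_{\mathcal N}\ge D/C$. By the chain rule,
$$\mathcal J_{\mathcal N^2}^{-s}\le C\big(D^{-2s}+(D\circ\mathcal N)^{-2s}\big).$$
So (T3) shows that $\mathcal J_G^{-s}e^\epsilon$ is $\mu$-integrable near $w^*$ for all $0<s<1/i$ and $\epsilon>0$.

Put $\omega=s/(1+s)$. As $s\uparrow1/i$, the number $2^i\omega$ tends to $1$ if $i=1$ and to $\frac43$ if $i=2$. Fix $s<1/i$ with $2^i\omega>\iota_i$, and let $\epsilon=(2^i\omega-\iota_i)\gamma_{\min}$. Since $e\circ G\le e^{2^i}$ and $e<1$, almost everywhere
$$e^{-\iota_i\gamma}\le\big((e\circ G)^{-\gamma}\mathcal J_G\big)^{\omega}\big(\mathcal J_G^{-s}e^{\epsilon}\big)^{1-\omega}.$$
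Hölder's inequality and (5.3) yield
$$|G^{-1}(S)|_{\iota_i\gamma}\le n_0^{\omega}\Big(\int_{U_r}\mathcal J_G^{-s}e^\epsilon\,d\mu\Big)^{1-\omega}.$$
The right side does not depend on $S$ or $\gamma$, and it tends to zero with $r$. ∎

**Lemma 5.3.** For small $r$ there is a null set $\mathcal E$ such that every infinite orbit in $U_r$ that avoids $\mathcal E$ has $\alpha_k=1$ for all large $k$ and satisfies
$$\lim_{k\to\infty}\frac{\log\|c(x_k)\|}{\log\|w_k-w^*\|}=1. \tag{5.4}$$

*Proof.* *Step 1: orbits with finitely many unit steps.* If all steps from $w_k$ on are damped, then $w_k$ belongs to
$$\mathcal E_1=\bigcap_{\ell\ge1}\ \bigcup_{a\in\mathcal W_\ell(r)}\mathcal N_a^{-1}(\mathcal Z).$$
Let $\gamma\in(0,1)$, and note that $\pi(a)\ge(1-\nu)^\ell$. Lemmas 4.3 and 5.1 and (5.2) give, for every $\ell$,
$$|\mathcal E_1|_\gamma\le4|\mathcal Z|_\gamma\sum_{a\in\mathcal W_\ell(r)}\pi(a)^\gamma\le C\big((1-\nu)^{\gamma-1}\vartheta\big)^\ell.$$
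For $\gamma$ close to $1$ the right side tends to zero. Thus $\mathcal E_1$ is null.

*Step 2: orbits with infinitely many steps of both kinds.* A *block* is a finite, possibly empty, sequence of damped steps followed by two or three unit steps. Define $S_0=\mathcal Z$ and
$$S_j'=S_j\cup\mathcal N^{-1}(S_j),\qquad S_j''=\mathcal N^{-2}(S_j'),\qquad S_{j+1}=S_j''\cup\bigcup_{\ell\ge1}\bigcup_{a\in\mathcal W_\ell(r)}\mathcal N_a^{-1}(S_j'').$$
Then $S_j$ contains every point from which an orbit reaches $\mathcal Z$ after $j$ blocks. We claim that, for small $r$,
$$|S_j|_{\gamma_j}\le1\quad\text{for all }j,\qquad\text{where }\gamma_j=0.9\cdot(1.1)^j. \tag{5.5}$$

The case $j=0$ follows from (5.2). Assume (5.5) for some $j$, and write $\gamma=\gamma_j\ge0.9$. We use Lemma 5.2 with $\iota_1=0.95$, $\iota_2=1.3$ and $\gamma_{\min}=0.8$.

- Lemma 5.2 gives $|S_j'|_{0.95\gamma}\le2$. By (5.1), $|S_j'|_{0.9\gamma}\le2r^{0.045}\le1$.
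- Lemma 5.2 then gives $|S_j''|_{1.17\gamma}\le1$.
- Since $1.17\gamma\ge1$, Lemmas 5.1 and 4.3 give $|S_{j+1}|_{1.17\gamma}\le1+4\sum_\ell\sum_{a\in\mathcal W_\ell(r)}\pi(a)\le C$. By (5.1), $|S_{j+1}|_{1.1\gamma}\le Cr^{0.063}\le1$.

The requirements on $r$ do not depend on $j$, so (5.5) follows. Hence $\mu(S_j)\le r^{\gamma_j}$, which is summable. By the Borel–Cantelli lemma, $\mathcal E_2=\limsup_jS_j$ is null.

Now take an orbit with infinitely many steps of both kinds, and let step $k$ be damped. By Lemma 4.2(b), every later maximal stretch of unit steps has length at least two. Its length is therefore a sum of twos and threes. So the part of the orbit from $w_k$ to the end of the $i$th such stretch splits into at least $i$ blocks. It ends in $\mathcal Z$, because the next step is damped. Since $i$ is arbitrary, $w_k\in\mathcal E_2$.

Thus every infinite orbit that avoids $\mathcal E_1\cup\mathcal E_2$ eventually takes only unit steps.

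*Step 3: the limit (5.4).* Fix a rational $\epsilon\in(0,1)$. In a smaller ball $U_{r'}$, let $Y=\{w:\|c(x)\|\le e(w)^{1+\epsilon}\}$. The argument for (5.2) gives $|Y|_{\epsilon/2}\le1$ for small $r'$. By Lemma 5.2 and (5.1),
$$\mu(\mathcal N^{-2j}(Y))\le(r')^{(1.3)^j\epsilon/2}.$$
So $\limsup_j\mathcal N^{-2j}(Y)$ is null. An orbit that eventually takes unit steps and visits $Y$ infinitely often has an iterate in this null set, since infinitely many visits have the same parity.

Let $\mathcal E$ be the union of $\mathcal E_1$, $\mathcal E_2$ and these countably many null sets. An orbit that avoids $\mathcal E$ satisfies $e_k^{1+\epsilon}<\|c_k\|\le Ce_k$ for each such $\epsilon$ and all large $k$. This proves (5.4). ∎

We can now state the main result.

**Theorem 5.4.** Let $f$ and $c$ satisfy Assumption 3.1, and fix any parameters in Algorithm 1. Almost every perturbation of the problem as in Lemma 3.3 is typical. For every typical problem the following hold.

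(a) For almost every $w_0\in\mathbb R^{n+m}$: if the run has an accumulation point $w^*$ such that $F(w^*)=0$ and $x^*$ is a local minimizer, then
$$\alpha_k=1\quad\text{for all sufficiently large }k.$$
Moreover, $w_k\to w^*$ Q-quadratically, and (5.4) holds.

(b) Let $w^*$ be such a point and let $0<\gamma<m$. As $r\to0$, the fraction of starting points within distance $r$ of $w^*$ whose run contains any damped step is $O(r^\gamma)$.

*Proof.* The first assertion is Lemma 3.3.

(a) By (T1), the zeros of $F$ are isolated and hence countable. At each of them, $J$ has full rank and the restriction of $W$ to $\operatorname{Null}(J)$ is nondegenerate. If $x^*$ is a local minimizer, the second-order necessary condition shows that $w^*$ is a regular minimizer.

Take the union of the sets $\mathcal E$ of Lemma 5.3 and the sets $\{x=x^*\}$, over all regular minimizers and all integers $R\ge1$. This union is null. By (N), almost every run avoids it.

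Suppose such a run accumulates at a regular minimizer $w^*$. By Lemma 3.4(c), it eventually stays in every small ball around $w^*$. By Lemma 3.4(d) and (2.2), eventually $\lambda_k=0$, and all $\tau_k$ lie in $[1/R,R]$ for some integer $R$. So a tail of the run is an orbit to which Lemma 5.3 applies. Quadratic convergence follows from Lemma 3.4(a).

(b) For starting points near $w^*$, all $\tau_k$ lie between $\min\{\tau_{-1},(1-\epsilon_\tau)\tau_*\}$ and $\tau_{-1}$. This fixes $R$. If the first damped step has index $k$, then $w_0\in\mathcal N^{-k}(\mathcal Z)$.

Choose $\gamma'\in(\gamma,m)$. On a small fixed ball, $|\mathcal Z|_{\gamma'}\le1$ by (5.2), and Lemma 5.2 applies with $\iota_1=\gamma/\gamma'$, $\iota_2=1.3$ and $\gamma_{\min}=\gamma$. It gives $|\mathcal N^{-k}(\mathcal Z)|_{(1.3)^j\gamma}\le1$ for $k\in\{2j,2j+1\}$. By (5.1), the union of these sets meets $U_r$ in $\mu$-measure at most $2\sum_jr^{(1.3)^j\gamma}=O(r^\gamma)$. Its Lebesgue measure in $U_r$ is therefore $O(r^{N+\gamma})$. ∎

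Under the usual hypotheses for global convergence (compare [1, 2]), the accumulation point need not be assumed.

**Corollary 5.5 (Two-phase behavior).** For a typical problem and almost every $w_0$, the following holds. Suppose that the run is infinite and bounded, that the singular values of $J_k$ are bounded away from zero, and that $W_k$ is uniformly positive definite on $\operatorname{Null}(J_k)$ for large $k$. Then the run converges to a regular minimizer, takes finitely many damped steps, and converges Q-quadratically.

*Proof.* For large $k$ we have $\lambda_k=0$, the $p_k$ are bounded, and $W_k+\rho J_k^TJ_k\succeq\zeta I$ for some fixed $\rho,\zeta>0$. As in Lemma 3.4(d), $\tau_k^{trial}$ is bounded away from zero. Hence $\tau_k$ is eventually a constant $\tau>0$.

By (2.6), $\Delta l_k\ge\|d_k\|^2/C$. Also,
$$\phi(x_k+td_k,\tau)\le\phi(x_k,\tau)-t\Delta l_k+Ct^2\|d_k\|^2\qquad(0\le t\le1).$$
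So $\alpha_k$ is bounded away from zero. Summing (2.3) gives $d_k\to0$, and thus $F(x_k,y_k^+)=-(W_kd_k,J_kd_k)\to0$.

By (T1), $F$ has finitely many zeros in any bounded set. Since $x_{k+1}-x_k\to0$, the sequence $x_k$ converges to some $x^*$. Since $J(x^*)$ has full rank, $y_k^+$ converges to the multiplier $y^*$. Then $y_{k+1}=(1-\alpha_k)y_k+\alpha_ky_k^+$ gives $y_k\to y^*$. The limit is a regular minimizer, and Theorem 5.4(a) applies. ∎

**Remark 5.6.**

- **Other merit functions.** The local analysis uses only (2.5) and the bounds $1/R\le\tau_k\le R$. It therefore covers other merit parameter rules with these properties, including nonmonotone ones. The $\ell_1$ norm may be replaced by any norm.
- **Polynomial problems.** Fix degree bounds of at least three for $f$ and at least two for each $c_i$. By Fubini's theorem, almost every polynomial problem with these bounds is typical.

## 6 Line Search with Quadratic Interpolation

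Powell [17] replaces a rejected trial value $t$ by the safeguarded minimizer of an interpolating quadratic:
$$t\ \leftarrow\ \max\Big\{0.1\,t,\ \frac{t^2\Delta l_k}{2\big(\phi(x_k+td_k,\tau_k)-\phi(x_k,\tau_k)+t\Delta l_k\big)}\Big\}. \tag{6.1}$$
With backtracking, the step size takes discrete values and each branch of the recursion (4.3) is expanding. With (6.1), the step size varies continuously with $z$, and this can create an attracting fixed point inside the Maratos region.

**Theorem 6.1.** Let $m=1$, let $f,c$ be $C^3$, and let $w^*$ be a regular minimizer. Suppose that $u^T\nabla^2c(x^*)u\ne0$ for some $u\in\operatorname{Null}(J(x^*))$. Run Algorithm 1 with trial values generated from $t=1$ by (6.1). For every sufficiently small $\tau_{-1}>0$ there is an open set of starting points, with $w^*$ in its closure, from which
$$0.4\le\alpha_k\le0.6\qquad\text{and}\qquad\frac13\le\frac{\|w_{k+1}-w^*\|}{\|w_k-w^*\|}\le\frac23\qquad\text{for all }k.$$

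*Proof.* Take $\tau=\tau_{-1}\le\min\{1,\tau_*\}$, so that the merit parameter stays constant in $U_r$. Normalize $\|u\|=1$ and put $q_*=\frac12u^T\nabla^2c(x^*)u$. Write $\xi=-z/q$.

Consider a point of $U_r$ with $|q|\ge|q_*|/2$ and $|\xi-1|<\eta/4$. Then $|\xi-1|<\frac18$. We have $h=O(\tau)$ and $P(v)=(1+O(\tau))|v|$. With $\varsigma=\tau+r$, Lemma 4.1 gives
$$\frac{\Delta l}{|q|\|d\|^2}=\xi+O(\varsigma),\qquad\frac{\phi(x+td,\tau)-\phi(x,\tau)}{|q|\|d\|^2}=|t^2-(1-t)\xi|-\xi+O(\varsigma).$$

Let $\varsigma$ be small. The unit step is rejected, because $1-\xi+\eta\xi\ge3\eta/4$. Rule (6.1) then proposes $t=\xi/2+O(\varsigma)\in[0.4,0.6]$. Since $\xi<\frac43$, at this value
$$|t^2-(1-t)\xi|-\xi+\eta t\xi=-\tfrac34\xi^2+\tfrac12\eta\xi^2+O(\varsigma).$$
This is negative and bounded away from zero, so $t$ is accepted. By (4.3), the next value $\xi'$ satisfies
$$|1-\xi'|=\frac{(1-\xi)^2}{(1-\xi/2)^2}+O(\varsigma)\le\frac{32}{49}\cdot\frac\eta4+O(\varsigma)<\frac\eta4.$$
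The error is multiplied by $1-t+O(r)\in[\frac13,\frac23]$, and $q$ changes by $O(e)$. Over any number of such steps, $q$ therefore changes by $O(r)$ in total.

By induction, the conclusion holds for every starting point in the open set
$$\big\{w\in U_r:\ x\ne x^*,\ |q|>\tfrac34|q_*|,\ |\xi-1|<\tfrac\eta4\big\}.$$
To see that $w^*$ is in its closure, choose $v$ with $J(x^*)v=-2q_*$, and let $w=(x^*+tu+t^2v,\,y^*)$. Then $c(x)=-t^2q_*+O(t^3)$ and $d=-tu+O(t^2)$. So $q\to q_*$ and $\xi\to1$ as $t\to0$. ∎

**Remark 6.2.** The hypotheses of Theorem 6.1 persist under small $C^3$ perturbations of the problem, so they hold for many typical problems. On such a problem, almost every start in the open set above gives quadratic convergence with backtracking, while every start in it gives linear convergence with interpolation.

## 7 Final Remarks

For almost every problem and starting point, the classical exact-Hessian method with backtracking meets the Maratos effect only finitely often. It thus has the two-phase behavior of Newton's method, with no correction step and no relaxation of monotonicity. The choice of trial step sizes matters, since quadratic interpolation can make the effect permanent.

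The main theorem has limits. It says nothing about exceptional starting points, or about multipliers $y_0$ prescribed as a function of $x_0$. Lemma 3.3 does not cover structured classes of measure zero, such as problems with a quadratic objective. The proof also uses the same step size for $x$ and $y$, as in [15], whereas [1] takes a full multiplier step. That variant, quasi-Newton matrices and inequality constraints are not treated here.

## References

1. A. S. Berahas, R. Bollapragada, J. Shi. Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees. arXiv:2406.11144, 2024.
2. A. S. Berahas, F. E. Curtis, D. P. Robinson, B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. *SIAM J. Optim.* 31, 2021.
3. R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, H. C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Stud.* 16, 1982.
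4. N. Dimou, M. J. O'Neill. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.
5. T.-C. Dinh, N. Sibony. Equidistribution towards the Green current for holomorphic maps. *Ann. Sci. Éc. Norm. Supér.* 41, 2008.
6. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
7. L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.
8. C. Favre, M. Jonsson. Brolin's theorem for curves in two complex dimensions. *Ann. Inst. Fourier* 53, 2003.
9. J. E. Fornæss, N. Sibony. Complex dynamics in higher dimension II. *Ann. of Math. Stud.* 137, 1995.
10. M. Fukushima. A successive quadratic programming algorithm with global and superlinear convergence properties. *Math. Program.* 35, 1986.
11. S.-P. Han. A globally convergent method for nonlinear programming. *J. Optim. Theory Appl.* 22, 1977.
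12. D. Kiessling, S. Leyffer, C. Vanaret. A unified funnel restoration SQP algorithm. arXiv:2409.09208, 2024.
13. N. Maratos. *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems.* PhD thesis, University of London, 1978.
14. D. Q. Mayne, E. Polak. A superlinearly convergent algorithm for constrained optimization problems. *Math. Program. Stud.* 16, 1982.
15. J. Nocedal, S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.
16. E. R. Panier, A. L. Tits. Avoiding the Maratos effect by means of a nonmonotone line search I. *SIAM J. Numer. Anal.* 28, 1991.
17. M. J. D. Powell. A fast algorithm for nonlinearly constrained optimization calculations. *Lecture Notes in Math.* 630, 1978.
18. M. J. D. Powell, Y. Yuan. A recursive quadratic programming algorithm that uses differentiable exact penalty functions. *Math. Program.* 35, 1986.
19. J. E. Spingarn, R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.
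20. S. Ulbrich. On the superlinear local convergence of a filter-SQP method. *Math. Program.* 100, 2004.
21. Y. Yuan. An example of only linear convergence of trust region algorithms for non-smooth optimization. *IMA J. Numer. Anal.* 4, 1984.

## A Appendix: Proof of Lemma 3.3

Up to an irrelevant constant in the objective, the perturbed functions are
$$f(x)+\tfrac16T[x,x,x]+\tfrac12x^THx+b_x^Tx,\qquad c_i(x)+\tfrac12x^TQ_ix+(Ax+b_y)_i.$$
Here $T$ is a symmetric 3-tensor, and $H$ and the $Q_i$ are symmetric matrices.

Let $\mathcal K$ be the linear space of matrices $K=\begin{bmatrix}H&A^T\\A&0\end{bmatrix}$, and let $\mathcal K_R=\{K\in\mathcal K:\|K\|\le R,\ \|K^{-1}\|\le R\}$. The parameters $(K,b)$ add $Kw+b$ to $F$. Consequently $M'$ and $D(w,u)$ depend only on $(T,Q)$. Let $\mathbb S$ be the unit sphere of $\mathbb R^N$.

The three groups of parameters have separate roles. The pair $(T,Q)$ makes $D^{-s}$ integrable. The vector $b$ randomizes one Newton direction, and the matrix $K$ randomizes the next.

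**Lemma A.1.** For $s\in(0,1)$ and any bounded set of parameters $(T,Q)$, the integral $\int D(w,u)^{-s}\,dT\,dQ$ over that set is bounded uniformly in $w$ and in $u$ with $u_x\neq0$.

*Proof.* Rescale so that $\|u_x\|=1$. Then $M'(w)[u]=\begin{bmatrix}X&B^T\\B&0\end{bmatrix}$. The $i$th row of $B$ is a fixed vector plus $u_x^TQ_i$, and $X=X_0+T[u_x]$ with $X_0$ independent of $T$. If $B$ has full rank and the columns of $Z$ are an orthonormal basis of its null space, then
$$D(w,u)=\det(BB^T)\,|\det(Z^TXZ)|.$$

The linear maps $T\mapsto Z^TT[u_x]Z$ and $Q\mapsto(u_x^TQ_i)_i$ are onto the symmetric matrices of order $n-m$ and onto $\mathbb R^{m\times n}$, respectively. The pair $(u_x,Z)$ ranges over a compact set. So both maps push Lebesgue measure on a bounded set forward to measures with uniformly bounded densities and supports.

Integrating first in $T$, it therefore suffices to bound $\int|\det Y|^{-s}dY$ over symmetric $Y$, and $\int\det(BB^T)^{-s}dB$. In both cases the domain is a cube of fixed size with arbitrary center.

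For the first integral, $\det Y$ is affine in the last diagonal entry, with slope equal to the preceding principal minor. Since $s<1$, integrating over this entry gives at most $C$ times the absolute value of that minor to the power $-s$. Induction on the order of $Y$ gives the bound.

For the second, $\det(BB^T)$ is the product of the squared distances of each row from the span of the earlier rows. Each span has codimension at least $n-m+1\ge2>2s$. Integrating over the rows in reverse order gives the bound. ∎

The function $\|u_x\|^{\epsilon-n}$ is integrable on $\mathbb S$ for $\epsilon>0$. By Lemma A.1 and Fubini's theorem, for almost every $(T,Q)$,
$$\Psi_{s,\epsilon}(w):=\int_{\mathbb S}D(w,u)^{-s}\|u_x\|^{\epsilon-n}\,du\quad\text{is locally integrable for all rational }s,\epsilon\in(0,1). \tag{A.1}$$

**Lemma A.2.** For $v\neq0$, put $\hat u(K)=K^{-1}v/\|K^{-1}v\|$. For every Borel function $\psi\ge0$ on $\mathbb S$,
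$$\int_{\mathcal K_R}\|\hat u_x\|^{-1/2}\,dK\le C,\qquad\int_{\mathcal K_R}\psi(\hat u)\,dK\le C\int_{\mathbb S}\psi(u)\|u_x\|^{-n}\,du,$$
where $C$ depends only on $R$, $n$ and $m$.

*Proof.* Assume $\|v\|=1$ and let $u=K^{-1}v$, so that $1/R\le\|u\|\le R$. Since $v-(A^Tu_y,0)=K(u_x,0)$,
$$R^2\|\hat u_x\|\ge\max\{\|v_y\|,\ \operatorname{dist}(v_x,\operatorname{Range}A^T)\}.$$
This gives the first bound if $\|v_y\|\ge\frac12$. Otherwise $\|v_x\|\ge\frac12$. Draw $A$ uniformly from $\{\|A\|\le R\}$, and then draw a unit vector $\theta$ uniformly from $\operatorname{Null}(A)$. By rotation invariance, $\theta$ is uniform on the unit sphere of $\mathbb R^n$. The distance above is at least $|\theta^Tv_x|$, and $\mathbb E|\theta^Tv_x|^{-1/2}\le C$. This proves the first bound. In particular, $u_x\ne0$ for almost every $K$.

For the second bound, the derivative of $K\mapsto K^{-1}v$ is $\dot K\mapsto-K^{-1}\dot Ku$. Choose orthonormal coordinates in $\mathbb R^n$ and $\mathbb R^m$ in which $u_x$ and $u_y$ are nonnegative multiples of the first basis vectors. The components of $\dot Ku$ are then
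$$\dot H_{i1}\|u_x\|+\dot A_{1i}\|u_y\|\quad(1\le i\le n),\qquad \dot A_{j1}\|u_x\|\quad(1\le j\le m).$$

Select the variables $\dot A_{11},\dots,\dot A_{m1}$ and $\dot H_{11}$. For each $i\ge2$, also select whichever of $\dot H_{i1}$ and $\dot A_{1i}$ has the larger coefficient. The resulting $N\times N$ minor is triangular, with determinant $\|u_x\|^{m+1}\max\{\|u_x\|,\|u_y\|\}^{n-1}$. Since $m+1\le n$, the $N$-dimensional Jacobian of $K\mapsto K^{-1}v$ is at least $\|\hat u_x\|^n/C$ on $\mathcal K_R$.

For $u_x\ne0$, the fiber $\{K\in\mathcal K_R:Ku=v\}$ lies in a fixed ball and in an affine subspace of codimension $N$. Its measure is therefore bounded. The coarea formula [7], followed by radial integration over $1/R\le\|u\|\le R$, proves the second bound. ∎

*Proof of Lemma 3.3.* Fix $(T,Q)$ satisfying (A.1). By Fubini's theorem, it suffices to verify (T1)–(T3) for almost every $(K,b)$.

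**(T1).** For each $K$, Sard's theorem shows that $0$ is a regular value of $F$ for almost every $b$.

**(T2).** Put $M_\lambda=M+\lambda\Pi$ and $p=-M_\lambda^{-1}F$. The derivative of $w\mapsto w+\alpha p$ is
$$M_\lambda^{-1}\big(M_\lambda-\alpha M-\alpha M'[p]\big).$$
For fixed $K$ and $w$, the determinant of the second factor is a polynomial in $p$. Its part of degree $N$ is $(-\alpha)^N\det M'(w)[p]$. By (A.1), this polynomial is nonzero for almost every $w$. The map $b\mapsto p$ is an affine bijection, so the determinant is nonzero for almost every $b$. Fubini's theorem and the countability of the pairs $(\alpha,\lambda)$ give (T2).

**(T3).** It suffices to treat rational $s\in(\frac12,1)$ and rational $\epsilon>0$. Put $s'=(1+s)/2$, $\epsilon'=(s'-s)/(2s)$ and $\Psi=\Psi_{s',\epsilon'}$. For $t\in(0,1]$,
$$D^{-s}\le D^{-s'}t^{\epsilon'}+t^{-1/2},$$
because $D^{-s}>t^{-1/2}$ implies $D^{s-s'}>t^{-\epsilon'}$. Use this with $t=\|\hat u_x\|$ and apply Lemma A.2. For all $w'$ and all $v\neq0$, we get
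$$\int_{\mathcal K_R}D(w',K^{-1}v)^{-s}\,dK\le C\big(1+\Psi(w')\big). \tag{A.2}$$
Since $D^{-s}\le1+D^{-s'}$, we also have
$$\int_{\mathbb S}D(w,u)^{-s}\,du\le C+\Psi(w). \tag{A.3}$$

The Taylor remainder $v(w,p)=F(w)+M(w)p-F(w+p)$ does not depend on $(K,b)$. When $p=p(w)$, the next Newton direction is $M(w+p)^{-1}v(w,p)$. Let $\Omega_R$ be the set of triples $(K,b,w)$ for which, with $p=p(w)$,
$$\|w\|\le R,\qquad M(w),\,M(w+p)\in\mathcal K_R,\qquad\|p\|\le1,\qquad v(w,p)\ne0.$$
Consider
$$\mathcal I=\int_{\Omega_R}\big(D(w)^{-s}+D(\mathcal N(w))^{-s}\big)\|p(w)\|^{\epsilon-N}\,db\,dK\,dw.$$

For fixed $(K,w)$, change variables from $b$ to $p$. Then $db=|\det M(w)|\,dp\le R^Ndp$. For fixed $(w,p)$, the map $K\mapsto M(w+p)$ is a translation of $\mathcal K$, while $v(w,p)$ stays fixed. Integrating in $K$ by (A.2) gives
$$\mathcal I\le C\int_{\|w\|\le R}\int_{\|p\|\le1}\big(D(w,p)^{-s}+1+\Psi(w+p)\big)\|p\|^{\epsilon-N}\,dp\,dw.$$
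The first term is finite by polar coordinates in $p$, (A.3) and (A.1). The others are finite by (A.1), on integrating first in $w$.

Thus, for almost every $(K,b)$, the integral over the corresponding section of $\Omega_R$ is finite for all integers $R$ and all rational $s,\epsilon$ as above. Fix such a pair that also satisfies (T1) and (T2), and let $F(w^*)=0$. For large $R$, the section contains a neighborhood $V$ of $w^*$, except for the points with $\mathcal N(w)=w^*$. These form a null set by (T2). On $V$, the quantities $\|p(w)\|$ and $\|w-w^*\|$ are comparable. This proves (T3). ∎
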